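# Words First: Logarithmically Many Captions Identify Textual Concepts on Sparse Random Concept Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing identifiability theory for vision and language concepts recovers the visual concepts first and the textual concepts second. It needs a caption for each of the exponentially many concept combinations, and it needs the distribution of each visual concept to reveal all its textual parents. We remove both requirements for sparse, partly random graphs.

Consider $m$ textual concepts with $K$ values each, and $d$ conditionally independent visual concepts with at most $k$ parents each, where $K$ and $k$ are fixed. Suppose that order $m\log m$ visual concepts have $k$ random parents, and that their mechanisms satisfy a non-Gaussianity condition and a weak separation and asymmetry condition. Draw captions from any distribution whose successive conditional probabilities are bounded below. We prove that, with high probability, the image distributions of $O(\log m)$ captions identify every textual concept among all models with the same bounds $m,K,k$. Mechanisms may be many-to-one, and the renderer is any measurable injection.

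At this number of captions, smooth real-valued visual concepts are provably unidentifiable. Among models whose mechanisms all satisfy the non-Gaussianity condition and whose parent sets are not nested, the graph is nevertheless identified, and $O(d)$ captions determine the image distribution of all $K^m$ combinations. The order $\log m$ is optimal. The main ingredient is a rigidity theorem for nonlinear discrete dictionaries.

## 1 Introduction

A controllable text-to-image model should learn individual concepts from the captions it has seen, and then combine them in new ways. Xie et al. (2025) formalize the first task. In their model, discrete textual concepts generate visual concepts through a bipartite graph, and an unknown map renders the image. They identify both kinds of concepts and the graph.

Their theorem does not reach the second task. Its non-degeneracy condition, inherited from Kivva et al. (2021), has two parts. First, every combination of textual concepts must occur in the data. With 64 binary concepts this means $2^{64}$ captions, and no new combination is left to generate. Second, different parent configurations must give a visual concept different distributions. This excludes occlusion, and even the fact that the colour of a hat is irrelevant when there is no hat. We therefore ask:

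*Can concepts be identified from a vanishing fraction of their combinations, when each visual concept reveals only part of its parents?*

We show that they can, if the graph has bounded in-degree and contains a random core with suitable mechanisms (Conditions 4.3 and 4.4).

1. **Textual concepts.** $O(\log m)$ random captions identify all $m$ textual concepts, among models with the same size and sparsity bounds. Among *reduced* models (Definition 4.2) they also identify the graph (Theorem 4.5).
2. **Generation and editing.** Among reduced models, $O(d)$ captions determine the image distribution of every combination. Under a further injectivity condition, they determine the visual concepts and the effect of every edit (Theorem 5.1).
3. **Limits.** The order $\log m$ is necessary for textual concepts, and the order $d$ is necessary for smooth real-valued visual concepts. Gaussian location mechanisms need $\Omega(\sqrt m)$ captions even for the textual concepts (Proposition 6.2).

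In this regime the established order of identification is reversed: textual concepts become identifiable with exponentially fewer captions than visual ones.

## 2 Related Work

**Discrete concept learning.** Kivva et al. (2021) recover discrete latent variables from a mixture oracle. Lee & Gu (2025) replace the oracle with a graphical condition. Zhang, Wang & Gu (2026) give generic and nonparametric results that need no pure children. These works do not observe a caption label, but they observe the children directly. Their recovery of individual latent variables uses all latent configurations, and measurements that distinguish all parent configurations. Many-to-one mechanisms have been treated in specific families, such as noisy-or networks (Halpern & Sontag, 2013).

**Table 1: Identification of discrete concepts.**

| Work | Configurations needed | Many-to-one mechanisms | Unknown renderer | Graph |
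|---|---|---|---|---|
| Kivva et al. (2021) | all | × | × | non-nested children |
| Lee & Gu (2025) | all | × | × | non-nested, double triangular |
| Zhang, Wang & Gu (2026) | all | × | × | non-nested, three blocks |
| Xie et al. (2025) | all | × | ✓ | non-nested children |
| This work | $O(\log m)$ | ✓ | ✓ | sparse, with a random core |

**Dictionary learning.** Linear sparse dictionaries are unique under spark or randomness conditions (Hillar & Sommer, 2015; Spielman et al., 2012). The latter paper also obtains the coupon-collector scale $m\log m$. Nonlinear versions use sparse Jacobians (Zheng et al., 2026), which discrete variables do not have. Theorem 4.6 is a discrete counterpart in which the competing composition rules are arbitrary.

**Auxiliary variables and extrapolation.** The variability condition of Hyvärinen et al. (2019) uses $2d+1$ auxiliary values. Lippe et al. (2023) use logarithmically many binary interaction patterns, together with temporal data. When attributes are observed, log-densities extrapolate over an affine hull (Mahajan et al., 2025; Yi et al., 2026). We use this last idea in Section 5, after identifying the attributes.

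**Techniques.** We apply the differencing argument behind the Darmois–Skitovich theorem (Kagan et al., 1973) to the Hellinger transform (Le Cam, 1986). We also adapt cell sampling from data-structure lower bounds (Siegel, 2004; Panigrahy et al., 2010).

## 3 Problem Formulation

**Notations.** Write $[n]=\{1,\dots,n\}$, and fix integers $K,k\ge2$. Tuples of indices have distinct entries and are also treated as sets. A *relabeling* of a $[K]$-valued function is its composition with a permutation of $[K]$.

**Data-generating processes.** Let $T$ be a set of $N$ captions. As in Xie et al. (2025), a caption is an opaque label. A *model* consists of:

- textual concepts $c_1,\dots,c_m:T\to[K]$;
- visual concepts $z_1,\dots,z_d$, where $z_n$ has a tuple $P_n$ of at most $k$ parents in $[m]$;
- mechanisms $f_n$, which map parent configurations to mutually absolutely continuous distributions of $z_n$;
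- an injective measurable renderer $g$.

All spaces are standard Borel, so visual concepts may be scalars, vectors or discrete tokens. A configuration $v\in[K]^m$ generates an image $X$ by

$$
z\sim\bigotimes_{n=1}^d f_n(v_{P_n}),\qquad X=g(z). \tag{1}
$$

Let $Q_v$ be the law of $X$. We observe the distributions $Q_t:=Q_{c(t)}$ for $t\in T$.

**Concept identification.** A *competitor* is a model with the same $K$ and $k$, with $\hat m\le m$ textual concepts, that produces the same $Q_t$ for every $t\in T$. Its graph, mechanisms, renderer and finite number of visual concepts are otherwise arbitrary.

## 4 Identification Theory

**Definition 4.1 (Component-wise Identifiability).** A competitor *recovers the textual concepts* if $\hat m=m$ and, after a permutation of indices, each $\hat c_j$ is a relabeling of $c_j$ on all of $T$.

For a mechanism $f$ with positive densities $p_v$, define

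$$
\Lambda_f(\alpha)=\log\int\prod_v p_v^{\alpha_v}
$$

for $\alpha$ in the open simplex over parent configurations. Let $D_{v,v'}$ denote differentiation in the direction $e_v-e_{v'}$.

**Definition 4.2 (Mechanisms).**

- i [Discriminating]: A function $f$ on $[K]^k$ is *discriminating* if it has two properties. For every position and all values $a\ne a'$, some setting of the other arguments (a *separating context*) makes $f$ differ at $a$ and $a'$. Also, no permutation $\pi\neq\mathrm{id}$ satisfies $f(\pi v_1,\dots,\pi v_k)=f(v)$ for all $v$.
- ii [Atomic]: A mechanism $f$ is *atomic* if it depends on each argument and $D_{v_1,v_1'}\cdots D_{v_s,v_s'}\Lambda_f\not\equiv0$ for every nonempty list of pairs of configurations with $f(v_i)\ne f(v_i')$.
- iii [Reduced]: A model is *reduced* if all its mechanisms are atomic and $P_n\not\subseteq P_{n'}$ whenever $n\neq n'$.

**Condition 4.3 (Random Captions).** The vectors $c(t)$, $t\in T$, are independent draws from a law $\mu$ with $\mu(c_j=a\mid c_1,\dots,c_{j-1})\ge\beta>0$ for all $j$, all $a$ and all histories.

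**Condition 4.4 (Random Core of Size $d_0$).**

- i [Mechanisms]: $f_1,\dots,f_{d_0}$ are fixed atomic, discriminating mechanisms with $k$ arguments.
- ii [Wiring]: $P_1,\dots,P_{d_0}$ are uniformly random $k$-tuples with distinct underlying sets, independent of the captions.
- iii [Remainder]: The other visual concepts are arbitrary, except that none has the same parent set as a core concept.

**Interpretation & discussion.** Condition 4.3 allows strongly dependent concepts. It covers every Bayesian network, in topological order, whose conditional probabilities are at least $\beta$.

Earlier theory asks a mechanism to separate parent values in *every* context. A discriminating mechanism need only do so in *some* context. For $K=2$, it can be any function that uses all its arguments and is not invariant under negating all of them. Examples are AND, OR, majority, odd parity, and the occlusion rule "hat colour if there is a hat, otherwise hair colour".

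The derivatives in Definition 4.2-ii are joint cumulants of log-likelihood ratios under a geometric mixture. Atomicity is therefore a non-Gaussianity condition. A mechanism that uses all its arguments and switches between two laws is atomic whenever their log-likelihood ratio is non-Gaussian. Proposition 6.1 gives more examples.

**Theorem 4.5 (Textual Concept Identification).** *There is $C=C(k,K,\beta)$ such that the following holds for all sufficiently large $m$. Assume (1), Condition 4.3 and Condition 4.4, with*

$$
C\log m\le N\le e^{\sqrt m},\qquad d_0=\lceil Cm\log(mN)\rceil .
$$

*With probability at least $1-1/m$ over the captions and the core wiring:*

1. *Every competitor recovers the textual concepts.*
2. *If the true model and the competitor are both reduced, their graphs agree up to permutations of indices. After aligning the concepts, $f_n(v)=f_n(v')$ if and only if $\hat f_n(v)=\hat f_n(v')$.*

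In particular, given $K$ and $k$, the number $m$ is the smallest number of textual concepts that fits the data.

The proof rests on a deterministic statement. A *dictionary* is a family of at most $m$ functions $T\to[K]$, called *cells*. A concept is *missing* if no cell is a relabeling of it. Given $f$, a $k$-tuple $J$ is *explained* if $t\mapsto f(c_J(t))$ is a function of at most $k$ cells. The function may depend on $J$.

**Theorem 4.6 (Dictionary Rigidity).** *Let $q=K^{2K+1}$ and $\eta>0$. There are $r\ge 2k$, $\gamma>0$ and $m_0$, depending only on $k,K,\eta$, with the following property. Suppose that $m\ge m_0$, that $|T|\ge q$, and that:*

- *(R) any $r$ concepts jointly take all $K^r$ values on $T$;*
- *(B) for every $S\subseteq T$ with $|S|\le q$, each function $S\to[K]$ is the restriction of at least $\eta m$ concepts.*

*Then, for every discriminating $f$, every dictionary with $u$ missing concepts leaves at least $\gamma u m^{k-1}$ tuples unexplained.*

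**Proof sketch.** The logarithm of the Hellinger transform ignores the renderer and adds over visual concepts. Differentiating it shows that a competitor's textual concepts must explain every core tuple. By Theorem 4.6, a dictionary missing $u$ concepts fails on a random tuple with probability $\Omega(u/m)$. On $O(\log m)$ captions there are only $m^{O(u)}$ such dictionaries, so $O(m\log m)$ tuples exclude them all.

For Theorem 4.6, cell sampling shows that a dictionary explaining most tuples must devote one cell to almost every concept. We then show that these cells are exact copies. Finally, we treat the few remaining concepts directly. Appendices A and B give the proofs.

**Theoretical contribution.** Theorem 4.5 reduces the number of captions from $K^m$ to $O(\log m)$. It needs no injective mechanisms, smoothness or sufficient variability, and it never identifies a visual concept. In exchange, it restricts the graph and assumes atomic core mechanisms, so it does not contain the theorem of Xie et al. (2025) as a special case.

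## 5 Controllable Generation of Unseen Combinations

An *edit* from $v$ to $v'$ takes an image drawn from $Q_v$, recovers $z$, redraws exactly those $z_n$ whose distribution changes, and renders the result. In reduced models, Theorem 4.5 already identifies which visual concepts an edit touches. More captions identify its outcome.

Let $\Delta_j^aF=F|_{v_j=a}-F|_{v_j=1}$, and write $p_n(\cdot\mid v_{P_n})$ for the densities of $f_n$. The *top interaction* of $z_n$ is

$$
\Phi_n(\zeta)=\Big(\big(\textstyle\prod_{j\in P_n}\Delta_j^{a_j}\big)\log p_n(\zeta\mid v_{P_n})\Big)_{a\in[K]^{P_n}} .
$$

For example, if $p_n(\zeta\mid v)\propto e^{\xi(v)\zeta}p_0(\zeta)$ and $\xi$ is AND or OR, then $\Phi_n$ is injective.

**Theorem 5.1 (Generation and Editing).** *In the setting of Theorem 4.5, suppose that the whole graph is independent of the captions and that $N\ge2(K/\beta)^kd$. With probability at least $1-2/m$, the following holds whenever the true model and a competitor are both reduced, after aligning their indices and labels.*

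1. *$\hat Q_v=Q_v$ for all $v\in[K]^m$.*
2. *If every true $\Phi_n$ is injective, then $z_n$ and $\hat z_n$, viewed as functions of the image, are almost surely measurable functions of each other. For all $v,v'$, the joint law of an image and its edit is the same in both models.*

## 6 Scope and Tightness

**Proposition 6.1 (Atomic Mechanisms).** *A nonconstant mechanism that depends on each argument is atomic in each of these cases:*

1. *Its densities are $p_v\propto e^{\xi(v)S}p_0$, where the real statistic $S$ is neither Gaussian nor constant under them.*
2. *Its values are univariate Gaussians, and distinct ones have distinct variances.*
3. *The visual concept is finite-valued, and $p_v/p_{v'}$ is injective whenever $f(v)\ne f(v')$.*

**Proposition 6.2 (Obstructions).** *Some competitor fails to recover the textual concepts in each of these cases:*

1. *$K^N<m$.*
2. *All mechanisms are invariant under the same permutation $\pi\ne\mathrm{id}$ applied to all arguments, and (R) holds with $r=3$.*
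3. *Every mechanism has the form $\mathcal N(\xi_n(v),1)$, and $kN(N+1)/2<m$.*

*Moreover, suppose that all visual concepts have smooth positive densities on $\mathbb R$ and that $N<d$. Then some competitor differs from the truth only in its renderer, and its visual concepts are not component-wise functions of the true ones.*

The core size also has the optimal order when $N$ is polynomial in $m$. By the usual coupon-collector bound, a graph consisting of $o(m\log m)$ random tuples leaves some textual concept childless with high probability.

## 7 Conclusion

On sparse graphs with a random core of atomic, discriminating mechanisms, textual concepts are identifiable from $O(\log m)$ random captions. In reduced models, $O(d)$ captions then determine generation for every combination.

**Limitations.** The results concern exact image distributions. They give neither a bound on the number of images per caption nor an efficient algorithm. The constants grow quickly with $k$, $K$ and $1/\beta$. Competitors with more concepts, larger alphabets or larger in-degree are not covered. Since $\beta$ is fixed, neither are captions that mention only a few of the $m$ concepts.

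## A Proof for Theorem 4.6

All constants depend only on $k,K,\eta$. Every use of (R) involves boundedly many concepts. We choose $r$ after all other constants, and $m_0$ last.

Pad the dictionary with constant cells to obtain exactly $m$ cells $\hat c_1,\dots,\hat c_m$. For each explained tuple $J$, fix a set $I(J)$ of exactly $k$ cells that explains it. We use three elementary facts.

- **(F1)** Suppose $f(c_J)$ is a function of $c_{J'}$ on a set of captions where the concepts in $J\cup J'$ take all joint values. Then $J\subseteq J'$, because $f$ depends on each argument.
- **(F2)** If, on some set of captions, $c_j$ takes all $K$ values and is a function of one cell, then that cell is a relabeling of $c_j$ there.
- **(F3)** If a map $\pi:[K]\to[K]$ satisfies $f(\pi v_1,\dots,\pi v_k)=f(v)$ for all $v$, then $\pi=\mathrm{id}$. Indeed, no context separates two values with the same image, so $\pi$ is a permutation.

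### Step 1. Few cells serve few concepts

Put $L=kK^k$ and $M=(kL)^k$.

**Lemma A.1.** *If $k(bK^k+1)\le r$, then the tuples $J$ for which $f(c_J)$ is a function of $b$ given cells involve at most $Lb$ indices in total.*

*Proof.* Otherwise, greedily choose $bK^k+1$ such tuples, each containing an index absent from the earlier ones. By (R), some distribution on captions makes all the concepts involved independent and uniform.

For one tuple, condition on all these concepts except its new one. With probability at least $K^{1-k}$, its output is a nonconstant function of a uniform element of $[K]$. Such a function has entropy at least $K^{-1}\log K$. By the chain rule, the outputs have joint entropy at least

$$
(bK^k+1)K^{-k}\log K>b\log K.
$$

This is impossible for a function of $b$ cells. ∎

Taking $b=k$ shows that each set equals $I(J)$ for at most $M$ tuples. Hence

$$
\text{any } s\le k \text{ given cells lie in } I(J) \text{ for at most } Mm^{k-s}\text{ tuples } J. \tag{2}
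$$

### Step 2. Almost every concept has its own cell

**Lemma A.2.** *Fix $\varepsilon\in(0,1)$. If at most $\varepsilon m^k$ tuples are unexplained, there is a map $\sigma:[m]\to[m]$ such that all but $11k\varepsilon m^k$ tuples are explained with $I(J)=\sigma(J)$.*

*Proof.* **Short lists.** Choose an integer $b\ge 2^{2k+1}ML/\varepsilon$. Let $\mathcal L(j)$ be the set of cells that belong to $I(J)$ for at least $m^{k-1}/b$ explained tuples $J\ni j$. Each list has at most $k^2b$ cells. By (2), each cell lies in at most $kMb$ lists. Thus $\ell=kMb$ bounds both numbers.

Let $\mathcal B_j$ be the set of explained tuples $J\ni j$ with $I(J)\cap\mathcal L(j)=\emptyset$. Sample a uniform set $A$ of $b$ cells, and let $Y_j$ count the $J\in\mathcal B_j$ with $I(J)\subseteq A$. Then

$$
\mathbb EY_j\ge|\mathcal B_j|\,(b/2m)^k.
$$

Fix $J\in\mathcal B_j$ and condition on $I(J)\subseteq A$. A tuple $J'\in\mathcal B_j$ with $|I(J)\cap I(J')|=s$ is counted with probability at most $(b/m)^{k-s}$. The number of such $J'$ is at most:

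- $km^{k-1}$ if $s=0$;
- $km^{k-1}/b$ if $s=1$, because no cell of $I(J)$ is in $\mathcal L(j)$;
- $\binom ks Mm^{k-s}$ if $s\ge2$, by (2).

For large $m$, the conditional mean of $Y_j$ is therefore at most $2^{k+1}Mb^{k-2}$. Thus $\mathbb EY_j^2\le2^{k+1}Mb^{k-2}\,\mathbb EY_j$, and Cauchy–Schwarz gives

$$
\mathbb P(Y_j>0)\ge\frac{|\mathcal B_j|\,b^2}{2^{2k+1}Mm^k}.
$$

By Lemma A.1, at most $Lb$ of the $Y_j$ are positive. Summing over $j$ gives $\sum_j|\mathcal B_j|\le\varepsilon m^k$.

At most $k^2\ell^2m^{k-1}\le\varepsilon m^k$ tuples contain two indices whose lists intersect. So all but $3\varepsilon m^k$ tuples $J=(j_1,\dots,j_k)$ are *local*: their lists are disjoint and $I(J)=\{i_1,\dots,i_k\}$ with $i_l\in\mathcal L(j_l)$.

**Cells are rarely shared.** Put $\delta=\varepsilon/(k\ell)$. Call a pair $(j,i)$ *active* if, for some position $l$, at least $\delta m^{k-1}$ local tuples have $(j_l,i_l)=(j,i)$. Fix one such position for each active pair. At most $k\cdot m\ell\cdot\delta m^{k-1}=\varepsilon m^k$ local tuples use an inactive pair.

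Let $w=k^2K^2$, $s=w\ell+1$ and $D=\lceil2s\delta^{-K^2}\rceil$. Suppose there are $D$ triples $(i,j,j')$ with $(j,i)$ and $(j',i)$ active, and with all $2D$ concept indices distinct.

For each $e\in\{1,2\}$, each position $l$ and each unordered pair of values $a\neq a'$, draw an independent uniform *anchor* from $[m]^{k-1}$. At most $w$ indices are drawn in total. Say that a triple *succeeds* if both of the following hold:

- For every pair of values, inserting $j$ at its active position $l$ into the corresponding anchor with $e=1$ gives a local tuple with $i_l=i$.
- The same holds for $j'$ with $e=2$.

Each triple succeeds with probability at least $\delta^{K^2}$. With probability $1-O(1/m)$, the drawn indices are distinct and avoid the $2D$ given ones. Hence some outcome has this property and has $s$ successful triples.

Restrict to the captions on which each anchor equals a context separating its pair of values at its position. Consider the cells of the $s$ triples, together with the at most $w\ell$ cells in the anchors' lists. These cells determine the $2s$ concepts of the triples. Indeed, if one of those concepts differed on two such captions, the corresponding anchor would give a local tuple whose output differs.

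By (R), the $2s$ concepts take $K^{2s}$ values on these captions. So $2s\le s+w\ell$, a contradiction.

A maximal family of triples with distinct concept indices thus has fewer than $D$ members. Every cell that is active with two concepts lies in the list of an index of this family. There are at most $2D\ell$ such cells, so the number of active pairs is at most $m+2D\ell^2\le(1+\varepsilon)m$.

**Counting.** All but $4\varepsilon m^k$ tuples are local and use only active pairs. Each index is the first entry of at least $m^{k-1}/2$ tuples. Therefore at most $8\varepsilon m$ indices have no active cell, and consequently at most $9\varepsilon m$ have more than one.

Let $\sigma(j)$ be the active cell of $j$ when it is unique, and arbitrary otherwise. At most $(4+9k)\varepsilon m^k\le11k\varepsilon m^k$ tuples violate the conclusion. ∎

### Step 3. These cells are exact copies

**Lemma A.3.** *Let $\lambda=\eta K^{-q}$ and $0<\rho<\min\{(\lambda/2K)^k,\eta/2k\}$. Let $\tilde c_1,\dots,\tilde c_m:T\to[K]$. Suppose that $f(c_J)$ is a function of $\tilde c_J$ for all but $\rho^2m^k$ exceptional tuples. Then $\tilde c_j$ is a relabeling of $c_j$ for all but $k\rho m$ indices.*

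*Proof.* Call $j$ *typical* if it lies in at most $\rho m^{k-1}$ exceptional tuples. At most $k\rho m\le\eta m/2$ indices are atypical.

Call a pair of captions $(t,t')$ *rich* if, for each $a\in[K]$, at least $\lambda m$ indices satisfy $c_j(t)=a$ and $\tilde c_j(t)=\tilde c_j(t')$. We claim that for a rich pair and a typical $j$,

$$
\tilde c_j(t)=\tilde c_j(t')\ \Longrightarrow\ c_j(t)=c_j(t'). \tag{3}
$$

For each $a$, choose a value $\pi(a)$ and a set $E_a$ of at least $\lambda m/K$ indices on which $c(t)=a$, $c(t')=\pi(a)$ and $\tilde c(t)=\tilde c(t')$. For $v\in[K]^k$, the product $\prod_lE_{v_l}$ contains at least $(\lambda m/2K)^k$ tuples, so it contains a non-exceptional one. Thus $f(v)=f(\pi v_1,\dots,\pi v_k)$, and $\pi=\mathrm{id}$ by (F3).

If (3) failed, let $\kappa$ separate $c_j(t)$ from $c_j(t')$ in the first position. Every tuple in $\{j\}\times\prod_lE_{\kappa_l}$ would be exceptional. There are more than $\rho m^{k-1}$ of them, contradicting typicality. This proves (3).

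It remains to show that every pair is rich. Then (3) and (F2) apply to every typical index.

**A seed set.** Take any $q$ captions. By (B) and pigeonhole, for each $a$ there are at least $\lambda m$ indices for which, on these captions, $c_j\equiv a$ and $\tilde c_j$ equals a common function $\phi_a$. Some subset $S$ of $q/K^K=K^{K+1}$ of these captions makes every $\phi_a$ constant. All pairs in $S$ are rich.

Let $G$ be the set of typical indices for which $c_j$ takes each value equally often on $S$. By (3) and (F2), we may relabel so that $\tilde c_j=c_j$ on $S$ for all $j\in G$. Relabeling affects neither richness nor typicality.

**Extension.** Fix $j\in G$ and $t\notin S$. Identify $S$ with $[K]^{K+1}$ so that $c_j(s)=s_{K+1}$. By (B), for each $a\in[K]$ at least $\eta m/2$ indices $j'\in G$ satisfy $c_{j'}(t)=a$ and $c_{j'}(s)=s_a$ for all $s\in S$. At least $\eta m/2K\ge\lambda m$ of them share a value $b_a$ of $\tilde c_{j'}(t)$.

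Let $s=(b_1,\dots,b_K,\tilde c_j(t))\in S$. The indices just found show that $(t,s)$ is rich. Since $\tilde c_j(s)=\tilde c_j(t)$, (3) gives $c_j(t)=c_j(s)=\tilde c_j(t)$. Hence $\tilde c_j=c_j$ on all of $T$ for every $j\in G$.

Finally, take any $t,t'$ and any $a$. Some function on $S\cup\{t,t'\}$ equals $a$ at $t$ and $t'$ and takes each value equally often on $S$. By (B), it is the restriction of at least $\eta m/2$ concepts in $G$. So $(t,t')$ is rich. ∎

### Step 4. The last few concepts

**Lemma A.4.** *There is $\vartheta>0$ such that, if $1\le u\le\vartheta m$, at least $\frac u4(\eta m/2)^{k-1}$ tuples are unexplained.*

*Proof.* Let $U$ be the set of missing indices, and now let $G=[m]\setminus U$. Identify each $j\in G$ with one cell that relabels it. These cells are distinct by (R). Call the other $u$ cells *foreign*.

A *test tuple* is $J=(j,h)$ with $j\in U$ and $h\in G^{k-1}$. By (F1), an explained test tuple uses a foreign cell. By (2), at most $Mu^2m^{k-2}$ tuples use two or more.

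For a foreign cell $i$, let $\mathcal E_i$ be the set of test tuples with $I(J)=\{i\}\cup h'$ and $h'\subseteq G$. Call $h\cup h'$ the *footprint* of $J$.

**Claim.** *There are $j(i)\in U$ and $W_i\subseteq G$, with $|W_i|\le2kK^3$, such that every tuple in $\mathcal E_i$ whose footprint avoids $W_i$ has $j=j(i)$ and $h'=h$ as sets.*

Greedily choose up to $K^3$ tuples in $\mathcal E_i$ with disjoint footprints, and let $W_i$ be the union of those footprints. If the process stops early, the claim is vacuous.

Otherwise, the chosen tuples have fewer than $K$ distinct first entries. To see this, suppose $K$ of them have distinct first entries. Fix each of their $h$ to a context separating the values 1 and 2, and fix the rest of $W_i$ arbitrarily. By (R), letting the first entries range over $\{1,2\}$ forces $\hat c_i$ to take $2^K>K$ values, which is impossible.

Some index $j(i)$ is therefore the first entry of at least $K^2$ chosen tuples. Assign one of these tuples to each pair of values, and fix its $h$ to a context separating that pair. Fix the rest of $W_i$ arbitrarily. On the resulting set of captions, $c_{j(i)}$ is a function of $\hat c_i$. By (F2), $\hat c_i$ is a relabeling of $c_{j(i)}$ there.

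For a tuple in $\mathcal E_i$ whose footprint avoids $W_i$, (F1) on this set of captions gives $\{j\}\cup h\subseteq\{j(i)\}\cup h'$. This proves the claim.

At most $|W_i|(ku+M)m^{k-2}$ tuples of $\mathcal E_i$ have a footprint meeting $W_i$. Here we count directly when $h$ meets $W_i$, and use (2) when $h'$ does. So, for some $C_1=C_1(k,K)$, all but $C_1u^2m^{k-2}$ explained test tuples satisfy

$$
I(j,h)=\{i\}\cup h\quad\text{for a foreign } i \text{ with } j(i)=j. \tag{4}
$$

At least $u/2$ indices $j\in U$ equal $j(i)$ for at most one $i$. For each of them, choose $t,t'$ with $c_j(t)\ne c_j(t')$ and, if such an $i$ exists, with $\hat c_i(t)=\hat c_i(t')$. This is possible by (F2), because $j$ is missing.

Let $\kappa$ separate $c_j(t)$ from $c_j(t')$ in the first position. If $\vartheta\le\eta/4$, then (B) gives at least $(\eta m/2)^{k-1}$ tuples $h\in G^{k-1}$ with $c_h(t)=c_h(t')=\kappa$. None of the resulting test tuples satisfies (4). The number of unexplained tuples is thus at least

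$$
\tfrac u2(\eta m/2)^{k-1}-C_1u^2m^{k-2}.
$$

Taking also $\vartheta\le(\eta/2)^{k-1}/(4C_1)$ proves the lemma. ∎

**Conclusion of the proof.** Choose $\rho$ as in Lemma A.3 with $k\rho\le\vartheta$, and put $\varepsilon=\rho^2/(11k)$. If more than $\varepsilon m^k$ tuples are unexplained, the bound holds because $u\le m$. Otherwise, Lemmas A.2 and A.3, with $\tilde c_j=\hat c_{\sigma(j)}$, give $u\le\vartheta m$. Then either $u=0$ or Lemma A.4 applies. Take $\gamma=\min\{\varepsilon,(\eta/2)^{k-1}/4\}$. ∎

## B Proof for Theorem 4.5

### Step 1. From images to dictionaries

Write $y_n(t)=f_n(c_{P_n}(t))$ for the law of $z_n$ under caption $t$.

**Lemma B.1.** *Suppose two models give the same $Q_t$ for all $t\in T$. In the first, assume that (R) holds with $r\geq 2k$, that $f_n$ is atomic, and that $P_n$ lies in no other parent set. Then $y_n$ is a function of $\hat y_{n'}$ for some visual concept $n'$ of the second model.*

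*Proof.* For $\alpha$ in the open simplex over $T$, let

$$
H(\alpha)=\int\prod_{t}(dQ_t/d\nu)^{\alpha_t}\,d\nu .
$$

This does not depend on the dominating measure $\nu$. It is unchanged by the renderer, because an injective measurable map between standard Borel spaces has a measurable inverse on its image. It also factorizes over independent components. Thus

$$
\sum_{s}\Lambda_{f_s}(\Pi_s\alpha)=\log H(\alpha)=\sum_{s}\Lambda_{\hat f_s}(\hat\Pi_s\alpha), \tag{5}
$$

where $\Pi_s\alpha$ is the image of $\alpha$ under $t\mapsto c_{P_s}(t)$, and configurations that never occur receive weight zero. Each summand is the logarithm of a finite positive Laplace transform, so it is smooth in $\alpha$. Its derivative in direction $e_t-e_{t'}$ vanishes if that visual concept has the same law under $t$ and $t'$.

Suppose the conclusion fails. Then, for each summand on the right of (5), there are $t,t'$ with $\hat y_s(t)=\hat y_s(t')$ and $y_n(t)\ne y_n(t')$. By (F1), a corresponding pair also exists for each summand $s\neq n$ on the left.

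Apply all these derivatives to (5). Only the $n$-th summand on the left survives, so it is annihilated too. By (R), $\Pi_n$ maps onto the open simplex over parent configurations. This contradicts atomicity. ∎

### Step 2. The captions

Take $\eta=\beta^q/2$, and let $r,\gamma$ be given by Theorem 4.6. Let $T_0$ consist of the first $N_0=\lceil C_0\log m\rceil$ captions.

Each pattern on $r$ concepts has probability at least $\beta^r$. So (R) fails on $T_0$ with probability at most $(mK)^re^{-\beta^rN_0}$.

For $q$ fixed captions, reveal the concepts in order. The number showing a given pattern stochastically dominates $\mathrm{Bin}(m,\beta^q)$. So (B) fails on $T$ with probability at most $(NK)^qe^{-\beta^qm/8}$.

For large $C_0$ and $m$, both bounds are at most $1/(4m)$. Take $C>C_0$, and fix captions satisfying both properties. Theorem 4.6 then applies to $T_0\cup\{t\}$ for every $t\in T$.

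### Step 3. The wiring

The number of core tuples containing a given index is hypergeometric with mean $kd_0/m=O(\sqrt m)$. With probability at least $1-1/(4m)$, all these numbers are at most $m^{2/3}$. Call this event $\Omega$.

Fix $t$ and a dictionary on $T_0\cup\{t\}$ that misses $u\ge1$ concepts. Every unexplained tuple contains a missing index. Reveal the core tuples one at a time. While the degree bound holds, at most $k!\,um^{2/3}$ unexplained tuples have an underlying set that is already used. By Theorem 4.6, $P_n$ is unexplained for $f_n$ with conditional probability at least

$$
\frac{\gamma um^{k-1}-k!\,um^{2/3}}{m^k}\ge\frac{\gamma u}{2m}.
$$

Up to ordering and relabeling, a padded dictionary is specified by its missing indices and its $u$ foreign cells. There are at most $(mK^{N_0+1})^u$ choices. So the probability that $\Omega$ holds and that, for some $t$, a dictionary with $u\geq1$ explains every core tuple is at most

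$$
N\sum_{u\ge1}\big(mK^{N_0+1}e^{-\gamma d_0/2m}\big)^u\le\frac1{4m},
$$

provided $C$ is large. The four failure probabilities sum to at most $1/m$.

### Step 4. Identification

Outside these failures, consider any competitor. By Lemma B.1, its textual concepts explain every core tuple. They therefore miss no concept on any $T_0\cup\{t\}$.

On $T_0$, the true concepts are surjective, and none is a relabeling of another. Hence $\hat m=m$, and the matching and relabelings are uniquely determined on $T_0$. They must then be the same for every $t$. This proves part 1.

For part 2, align the models so that $\hat c=c$. Lemma B.1 now applies in both directions. For each $n$, the law $y_n$ is a function of some $\hat y_{n'}$, which is a function of some $y_{n''}$. By (F1),

$$
P_n\subseteq\hat P_{n'}\subseteq P_{n''}.
$$

Since the true model is reduced, $n''=n$. So $P_n=\hat P_{n'}$, and $y_n$ and $\hat y_{n'}$ determine each other. The same argument starting from the competitor makes this correspondence a bijection. All parent configurations occur by (R), which gives the statement about mechanisms. ∎

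## C Proof for Theorem 5.1

**Step 1. Interpolation.** Let $F\not\equiv0$ be a sum of real functions, each depending on at most $s$ coordinates. We claim that $\mu(F\ne0)\ge\beta^s$.

This is clear for constant $F$. Otherwise, let $j$ be the last coordinate on which $F$ depends. Some $\Delta_j^aF$ is nonzero. It depends only on earlier coordinates, and it is a sum of functions of at most $s-1$ coordinates. By induction, it is nonzero with probability at least $\beta^{s-1}$. In that event, $F\ne0$ with conditional probability at least $\beta$. This proves the claim.

Let $V$ be the space of functions $\sum_n\psi_n(v_{P_n})$, so $\dim V\le dK^k$. Consider the subspace of $V$ that vanishes on the captions drawn so far. Until it is zero, each new caption lowers its dimension with probability at least $\beta^k$. By a Chernoff bound, it is zero after $N$ captions except with probability $e^{-\beta^kN/8}\le1/m$.

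For each $v$, there are then weights $w_t(v)$ with $F(v)=\sum_tw_t(v)F(c(t))$ for all $F\in V$.

**Step 2. Generation.** Align the two models by Theorem 4.5, and fix $t_0\in T$. Almost surely,

$$
\log\frac{dQ_v}{dQ_{t_0}}(X)=\sum_n\log\frac{p_n(z_n\mid v_{P_n})}{p_n(z_n\mid c_{P_n}(t_0))}. \tag{6}
$$

As a function of $v$, this belongs to $V$. It therefore equals $\sum_tw_t(v)\log(dQ_t/dQ_{t_0})(X)$. The competitor has the same graph, so the same formula holds for it. This proves part 1.

**Step 3. Visual concepts.** Apply $\prod_{j\in P_n}\Delta_j^{a_j}$ to (6) in both models. Parent sets are not nested, so only the $n$-th term survives. Hence $\Phi_n(z_n)=\hat\Phi_n(\hat z_n)$ almost surely, and $z_n$ is a function of $\hat z_n$.

It follows that $z_{-n}$ is a function of $\hat z_{-n}$. Under $Q_{t_0}$, it is therefore independent of $(z_n,\hat z_n)$. Also, $\hat z_n$ is a function of the image, and hence of $z$. For bounded measurable $\varphi$,

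$$
\varphi(\hat z_n)=\mathbb E[\varphi(\hat z_n)\mid z_n,z_{-n}]=\mathbb E[\varphi(\hat z_n)\mid z_n].
$$

So $\hat z_n=h_n(z_n)$ almost surely for some measurable $h_n$. All the $Q_v$ have the same null sets. By part 1, $h_n$ carries $f_n(v_{P_n})$ to $\hat f_n(v_{P_n})$ for every $v$. Moreover, $\hat g(h_1(z_1),\dots,h_d(z_d))=g(z)$ almost surely. An edit thus redraws the same components in both models, with corresponding laws, and renders the same image. ∎

## D Proofs for Section 6

**Proof of Proposition 6.1.** If a list of derivatives annihilates $\Lambda_f$, so does any longer list containing it. We may therefore assume $s\ge2$ and ignore affine terms.

1. Up to affine terms, $\Lambda_f=A(\langle\alpha,\xi\rangle)$, where $A$ is the log-partition function. The derivative is a nonzero multiple of $A^{(s)}$. If it vanishes, then $A$ is a polynomial on an interval. Marcinkiewicz's (1939) theorem states that a characteristic function of the form $\exp(\text{polynomial})$ belongs to a Gaussian or a constant. Applied to an interior exponential tilt of $S$, it gives a contradiction.

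2. Let $\xi(v)$ be the precision and $\theta(v)$ the mean. Put $a=\langle\alpha,\xi\rangle$ and $b=\langle\alpha,\xi\theta\rangle$. Up to affine terms, $\Lambda_f=-\frac12\log a+b^2/(2a)$, and every direction in the list changes $a$. If $b$ is affine in $a$, this is a non-polynomial function of $a$, so the derivative is nonzero. Otherwise, $(a,b)$ ranges over an open set. The derivative of the first term is nonzero and homogeneous of degree $-s$. That of the second is homogeneous of degree $1-s$. They cannot cancel.

3. Let $\ell_\omega=(\log p_v(\omega))_v$. Then $\Lambda_f=\log\sum_\omega e^{\langle\alpha,\ell_\omega\rangle}$ extends analytically to the hyperplane $\sum_v\alpha_v=1$. Along a generic ray the exponents have distinct slopes. Let $\omega_0$ and $\omega_1$ have the largest and second largest. Expanding the logarithm, the derivative along this ray is asymptotic to
$$
e^{\langle\alpha,\ell_{\omega_1}-\ell_{\omega_0}\rangle}\prod_i\langle e_{v_i}-e_{v_i'},\ell_{\omega_1}-\ell_{\omega_0}\rangle .
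$$
Every factor is nonzero, because the likelihood ratios are injective. ∎

**Proof of Proposition 6.2.**

1. Two concepts coincide on $T$. Merging them gives a competitor with $m-1$ concepts.

2. Choose $t$ with $\pi(c_1(t))\ne c_1(t)$, and apply $\pi$ to all concept values of that caption alone. No $Q_t$ changes. By (R), every pair of concepts still takes all joint values on $T\setminus\{t\}$. So the new first concept is not a relabeling of any true concept.

3. Let $\Xi$ be the $d\times N$ matrix of means, with rows $\xi_n^\top$. By Carathéodory's theorem for cones, $\Xi^\top\Xi=\sum_nw_n\xi_n\xi_n^\top$ with $w_n\ge0$ and at most $N(N+1)/2$ nonzero weights. The matrix $\hat\Xi=\operatorname{diag}(\sqrt{w})\,\Xi$ has the same Gram matrix, so $\Xi=O\hat\Xi$ for an orthogonal $O$. The means $\hat\Xi$ and the renderer $g\circ O$ give a competitor that uses at most $kN(N+1)/2<m$ textual concepts.

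For the last statement, we use a measure-preserving twist of the kind in Hyvärinen & Pajunen (1999). The $N-1$ latent likelihood ratios against a fixed caption $t_0$ define a smooth map of rank at most $d-2$. Near a point of maximal rank, there are coordinates $(a,b)\in\mathbb R^{d-2}\times\mathbb R^2$ in which these ratios depend only on $a$. By integrating the density along the last coordinate, we may also make the latent law under $t_0$ equal to Lebesgue measure in this chart.

Rotate $b$ through a smooth angle $\omega(a,|b|^2)$ that is nontrivial and compactly supported in the chart. This gives a diffeomorphism $\tau\neq\mathrm{id}$ that preserves every caption's latent law. It is the identity outside a compact set. Since $d\ge2$, it cannot be component-wise, even up to a permutation. The renderer $g\circ\tau$ gives the required competitor. ∎
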